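\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{mathtools,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,textwidth=138mm,textheight=223mm,centering]{geometry}

\allowdisplaybreaks[2]
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Fsu}{\mathcal F_{\mathrm{su}}}
\newcommand{\Rev}{\mathcal R}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tY}{\widetilde Y}
\newcommand{\ty}{\tilde y}
\newcommand{\ld}{\underline d}

\title[The extent of the tail reversal for Student's statistic]
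      {The extent of the tail reversal for Student's statistic under
       symmetric unimodality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The uniform law has been proposed as the least favorable symmetric unimodal
parent for the two-sided Student test at levels below
$\alpha_0=2\{1-\Phi(\sqrt3)\}$. Lenzi found a parent that violates this
calibration by order $n^{-2}$ at levels within $O(n^{-1})$ of $\alpha_0$. We
show that, at levels bounded away from zero, no parent of finite variance
improves either rate, and that such a parent can violate the calibration for
infinitely many $n$ only if its sixth moment is finite. Arbitrarily close to
finite variance, we construct a smooth parent whose size exceeds a fixed
level $\alpha<\alpha_0$ by a fixed amount for infinitely many $n$. The sample
sizes at which it fails at some level near $\alpha_0$ have lower logarithmic
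density $1/3$, the largest value possible when the sixth moment is infinite
and all moments of order below two are finite. The proofs rest on an extremal
property. At levels bounded away from zero and one, the largest rejection
probability under kurtosis at most $K$ is, up to $O(e^{-cn/K})$, that of the
uniform law or of a uniform law with an atom at zero. In that range of
levels, and for $K\le cn$, the calibration is valid for the whole class
exactly beyond the threshold $3+(6/35+2K/21)/n+O(K^2/n^2)$ for the squared
self-normalized sum.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

Let $\Fsu$ be the set of laws with an even density that is nonincreasing on
$[0,\infty)$. For an i.i.d.\ sample $X_1,\ldots,X_n$ from $F\in\Fsu$, let
$T_n$ be Student's statistic for the center zero. Let $c^U_{n,\alpha}$ be its
two-sided critical value at level $\alpha$ when the parent is uniform. We
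study the inequality
\begin{equation}
\Pp_F\{|T_n|>c^U_{n,\alpha}\}\le\alpha,
\qquad
0<\alpha<\alpha_0=2\bar\Phi(\sqrt3)=0.0832\ldots,
\label{eq:claim}
\end{equation}
where $\bar\Phi=1-\Phi$, and we call a failure of \eqref{eq:claim} a
\emph{reversal}.

\citet{benjamini1983} proved that the uniform parent is least favorable in
$\Fsu$ for critical values of at least $n-1$. \citet{basu1991} and
\citet{basu1995} examined smaller critical values numerically and through the
expansion of \citet{hall1987}, and Basu identified the uniform law with an
added atom at zero as the relevant competitor. The range $\alpha<\alpha_0$ in
\eqref{eq:claim} was put forward by \citet{hendriks2006}. For Gaussian scale
mixtures the analogous statement is true: \citet{bakirov2006} reduced the
largest tail to a maximum over the number of nonzero equal scales and showed
that the normal parent is least favorable beyond $\sqrt3$; see also
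\citet{szekely2006}.

For uniform scale mixtures the statement is false. \citet{lenzi2026}
constructed one compactly supported smooth parent that gives a reversal for
every large $n$. The levels in that example are $\alpha_0-O(n^{-1})$ and the
excess size has order $n^{-2}$. This leaves open whether \eqref{eq:claim}
holds asymptotically at each fixed level, whether another fixed parent does
better, and whether the atom at zero is the best perturbation. We answer
these three questions.

The first two answers depend on the second moment. Restrict the levels to an
interval $[\alpha_*,\alpha_0)$ with $\alpha_*>0$. If $\E X^2<\infty$, the
rates $n^{-1}$ and $n^{-2}$ cannot be improved, and infinitely many reversals
force $\E X^6<\infty$ (Theorem~\ref{thm:obstruction} and
Corollary~\ref{cor:rates}). On the other hand, however slowly $\ell$
increases to infinity, there is a smooth $F\in\Fsu$ with
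$\E\{X^2/\ell(|X|)\}<\infty$ and
\begin{equation}
\limsup_{n\to\infty}\Pp_F\{|T_n|>c^U_{n,\alpha}\}\ge\alpha+c
\qquad(\alpha_1<\alpha<\alpha_0),
\label{eq:intro-example}
\end{equation}
where $c>0$ and $\alpha_1<\alpha_0$ are absolute constants
(Theorem~\ref{thm:example}). Thus \eqref{eq:claim} fails even as an
asymptotic statement about one parent at one level. The sample sizes at which
this parent has a reversal at some level have lower logarithmic density at
least $1/3$. No parent with an infinite sixth moment and finite moments of
all orders below two exceeds $1/3$.

For the third answer, let $\kappa(F)=\E X^4/(\E X^2)^2$, with
$\kappa(F)=\infty$ if $\E X^4=\infty$, and put
\begin{equation}
P_{n,F}(r)=\Pp_F\Bigl\{\Bigl(\sum_iX_i\Bigr)^2>r\sum_iX_i^2\Bigr\}.
\label{eq:cone}
\end{equation}
Write $q_n(r)$ for this probability under the uniform law. Write
$\bar q_{n,\gamma}(r)$ for it when each observation is uniform with
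probability $\gamma$ and zero otherwise. For $r$ in a compact subset of
$(0,\infty)$, and all $n\ge2$ and $K>9/5$,
\begin{equation}
\sup_{F\in\Fsu,\ \kappa(F)\le K}P_{n,F}(r)
=\max\{q_n(r),\bar q_{n,9/(5K)}(r)\}+O(e^{-cn/K}).
\label{eq:intro-sup}
\end{equation}
This is a counterpart of the theorem of Bakirov and Sz\'ekely for uniform
mixtures of bounded kurtosis. For $K\le cn$ and $r$ in the same compact set,
the uniform parent is exactly least favorable in this class above
\begin{equation}
r_n(K)=3+\frac1n\left(\frac6{35}+\frac{2K}{21}\right)
\label{eq:boundary}
\end{equation}
and is not least favorable below it, apart from a window of width
$O(K^2/n^2)$. With $K=9/(5\gamma)$, the constant in \eqref{eq:boundary} is
$6(1+\gamma)/(35\gamma)$, the endpoint in \citet[Corollary~3.5]{lenzi2026}.
The curve found there for one family of parents is therefore the boundary for
the entire class. It also follows that a counterexample at the $5\%$ level
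would need kurtosis at least a constant multiple of $n$.

Edgeworth expansions for a fixed parent, such as those of \citet{hall1987}
and \citet{beckedorf2025}, do not give these statements. Our parents may have
infinite variance, kurtosis of order $n$, or a law arbitrarily close to the
uniform. We use an expansion only for $q_n$. A general parent is compared
with the atom-at-zero law along a line segment of mixing distributions, where
the derivative is controlled by the effect of a single observation on a
Gaussian sum. The constants are not computed. We do not treat levels tending
to zero, and we do not decide \eqref{eq:claim} at $5\%$ for unrestricted
kurtosis.

\section{Scale mixtures and effective dimension}\label{sec:mixtures}

Fix $I=[r_0,r_1]$ with $0<r_0<3<r_1<\infty$. Unless stated otherwise,
$r\in I$, and the positive constants $c,C,\rho_0$ and the implied constants
depend only on $I$. The values of $c$ and $C$ may change from line to line,
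and $\rho_0$ will be decreased finitely many times. With $\phi=\Phi'$, put
\begin{equation}
x=\sqrt r,\quad N(r)=2\bar\Phi(x),\quad
a(r)=\tfrac3{10}x\phi(x),\quad A(r)=(3-r)a(r).
\label{eq:notation}
\end{equation}
The event $|T_n|>t$ is the event in \eqref{eq:cone} with
$r=nt^2/(n-1+t^2)$. Hence \eqref{eq:claim} reads
$P_{n,F}(r_{n,\alpha})\le q_n(r_{n,\alpha})$, where
$q_n(r_{n,\alpha})=\alpha$. By the central limit theorem,
$r_{n,\alpha}\to z_\alpha^2$, where $2\bar\Phi(z_\alpha)=\alpha$.

Throughout, $U,U_1,U_2,\ldots$ are independent and uniform on
$[-\sqrt3,\sqrt3]$. By Khintchine's theorem
\citep[Chapter~1]{dharmadhikari1988}, the members of $\Fsu$ are the laws of
\begin{equation}
X=\sqrt Y\,U,\qquad Y>0\ \text{independent of }U.
\label{eq:khintchine}
\end{equation}
In this representation $\kappa(F)=\frac95\E Y^2/(\E Y)^2$.

\subsection{The atom at zero}

The Edgeworth expansion for smooth functions of sample means
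\citep[Theorem~2]{bhattacharya1978} holds to every order for the bounded
vector $(U,U^2)$, which satisfies Cram\'er's condition. The half-integer
powers cancel in a two-sided tail \citep[Theorem~2.2]{hall1992}. Thus,
uniformly on $I$ and with smooth coefficients,
\begin{equation}
q_j(r)=N(r)+\frac{A(r)}j+\frac{B(r)}{j^2}+\frac{A_3(r)}{j^3}
+\frac{A_4(r)}{j^4}+O(j^{-5}).
\label{eq:edgeworth}
\end{equation}
We take the first coefficient, given in \eqref{eq:notation}, and the value
\begin{equation}
B(3)=b:=\frac{9\sqrt3\phi(\sqrt3)}{175}=\frac6{35}a(3)
\label{eq:b}
\end{equation}
from \citet[(3.24)--(3.27)]{lenzi2026}. With $q_0=0$, we have
$\bar q_{n,\gamma}=\E q_J$ for $J\sim\Bin(n,\gamma)$. We index this law by
the reciprocal $\rho=1/(n\gamma)$ of the expected number of nonzero
observations. For $\rho\ge1/n$, put
\begin{equation}
\psi(\rho)=\bar q_{n,1/(n\rho)}(r),\qquad
v=\rho-\frac1n,\qquad
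r^*(\rho)=3+\frac6{35}\Bigl(\rho+\frac1n\Bigr).
\label{eq:psi}
\end{equation}
The following lemma is proved in Appendix~\ref{app:binomial}.

\begin{lemma}[atom-at-zero tails]\label{lem:atom}
For $1/n\le\rho\le\rho_0$, the maximum of $\psi$ over $[1/n,\rho]$ is
attained at an endpoint, and
\begin{equation}
\psi(\rho)-q_n(r)
=a(r)\,v\,\bigl[\{1+O(\rho)\}\{r^*(\rho)-r\}+O(\rho^2)\bigr].
\label{eq:atom}
\end{equation}
In particular,
\begin{equation}
\psi(\rho)-q_n(r)\le C\rho^2\quad(r\ge3),
\qquad
\psi(\rho)-q_n(r)\ge cv\rho\quad(|r-3|\le\rho/10).
\label{eq:atom-bounds}
\end{equation}
\end{lemma}

\subsection{One large observation}

Add one observation of size $\sqrt s$ to a sample whose sum is standard
normal and whose sum of squares is one. The rejection probability becomes
\begin{equation}
G_r(s)=\bar\Phi(x\sqrt{1+s}-\sqrt s)+\bar\Phi(x\sqrt{1+s}+\sqrt s).
\label{eq:G}
\end{equation}
Put $g_r(y)=\E G_r(yU^2)$. Both functions are smooth in $r$ and in their
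argument on $[0,\infty)$, because \eqref{eq:G} is even in $\sqrt s$. The
one-sided form of $G_r$ is the basis of the leading term in
\citet{hallwang2004}. The inequality $G_r(s)\le G_r(0)$ for $r\ge3$ is the
induction step in the Rademacher tail bound of \citet{bobkov2001}. We need a
quantitative form that also covers $r<3$.

\begin{lemma}[one large observation]\label{lem:one}
There are $L\ge1$ and $0<\eta<r_1-3$, depending only on $I$, such that, for
all $y>0$ and with $\ty=y\wedge L$,
\begin{align}
-C&\le\frac{g_r(y)-N(r)-A(r)\ty^2}{\ty^3}\le-c
&&(r_0\le r\le3+\eta),
\label{eq:one-a}\\
&\phantom{{}\le{}}\frac{g_r(y)-N(r)}{\ty^2}\le-c
&&(3+\eta\le r\le r_1).
\label{eq:one-b}
\end{align}
\end{lemma}

\begin{proof}
Let $s>0$ and $z=\sqrt{rs(1+s)}$. Differentiation gives
\begin{equation}
G_r'(s)=x\phi(x)\,w(s)\,(1+s-z\coth z),
\qquad
w(s)=\frac{e^{-(r+1)s/2}}{\sqrt{1+s}}\,\frac{\sinh z}z.
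\label{eq:Gprime}
\end{equation}
Since $z^2\coth^2z=z^2+z^2/\sinh^2z$ and $1\le z^{-1}\sinh z\le e^{z^2/6}$,
\begin{equation}
\sqrt{1+\tfrac23z^2}\le z\coth z\le\sqrt{1+z^2}.
\label{eq:coth}
\end{equation}
By the upper bound, the derivative of $\log(z^{-1}\sinh z)$ is at most
$z/\sqrt{1+z^2}$. Hence
$\log(z^{-1}\sinh z)\le\sqrt{1+z^2}-1\le(r+1)s/2$, and $0<w(s)\le1$. The
lower bound in \eqref{eq:coth} gives $z\coth z>1+s$ if $r\ge3$ and
$z\coth z>1+rs/3$ if $r\le3$. It follows that $g_r$ is strictly decreasing
for $r\ge3$, and that $G_r'(s)<x\phi(x)(1-r/3)s$ for $r\le3$. Integrating and
using $\E U^4=9/5$, we obtain
\begin{equation}
g_r(y)<N(r)+A(r)y^2\qquad(y>0,\ r\le3).
\label{eq:g-upper}
\end{equation}
Expansion of \eqref{eq:Gprime} at zero, with $\E U^6=27/7$, gives
\begin{equation}
g_r(y)=N(r)+A(r)y^2+\tfrac3{35}x\phi(x)(2r^2-5r-15)y^3+O(y^4).
\label{eq:g-taylor}
\end{equation}
The cubic coefficient is negative for $0<r\le3$.

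For $r$ near three, $\partial_rG_r(s)$ is bounded uniformly in $s$, since
$x\sqrt{1+s}-\sqrt s\ge(x-1)\sqrt{1+s}$. As $g_3(1)<N(3)$, there are
$\eta_1,c_1>0$ with $\sup_{y\ge1}g_r(y)\le N(r)-2c_1$ for $|r-3|\le\eta_1$.
Choose $L\ge1$ so that $A(r)L^2\ge2$ on $[r_0,3-\eta_1]$. Then choose
$\eta\le\eta_1$ so that $|A(r)|L^2\le c_1$ on $[3,3+\eta]$. This proves
\eqref{eq:one-a} for $y\ge L$.

For $y\le L$, the quotient in \eqref{eq:one-a} extends continuously to
$I\times[0,L]$. It is negative on $[r_0,3]\times[0,L]$ by \eqref{eq:g-upper}
and \eqref{eq:g-taylor}. By compactness it is bounded above by a negative
constant on $[r_0,3+\eta]\times[0,L]$, after $\eta$ is decreased. Finally,
\eqref{eq:one-b} follows from \eqref{eq:g-taylor}, compactness and the strict
decrease of $g_r$, because $A(r)<0$ for $r>3$.
\end{proof}

\subsection{Normalization without moments}

Fix $L$ and $\eta$ from Lemma~\ref{lem:one}. For $Y$ as in
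\eqref{eq:khintchine} and $t>0$, put
\begin{equation}
m_k(t)=\E(Y\wedge t)^k,\qquad \mathfrak n(t)=\frac t{Lm_1(t)}.
\label{eq:mk}
\end{equation}
The function $\mathfrak n$ is continuous and nondecreasing, with limits $1/L$
at zero and $\infty$ at infinity. It is strictly increasing where it exceeds
$1/L$. For $n\ge2$, define $t_n$ by $\mathfrak n(t_n)=n$, so that
$t_n\to\infty$, and set
\begin{equation}
\tY=\frac{LY}{t_n}\wedge L=\frac{Y\wedge t_n}{nm_1(t_n)},
\qquad
\rho=n\E\tY^2,
\qquad
\Delta=n\E\{\tY(\tY-\rho)^2\}.
\label{eq:normalization}
\end{equation}
Since $n\E\tY=1$, the numbers $\rho$ and $\Delta$ are the mean and variance
of the size-biased law of $\tY$. We regard $1/\rho$ as the effective
dimension of the sample. The quantity $v=\rho-1/n=n\Var\tY$ is nonnegative
and vanishes only when $F$ is uniform. At $t=t_n$,
\begin{equation}
n\rho=\frac{m_2}{m_1^2},\qquad
1+\frac\Delta{\rho^2}=\frac{m_1m_3}{m_2^2}.
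\label{eq:ratios}
\end{equation}
The ratio $m_2/m_1^2$ has derivative $2\Pp(Y>t)(tm_1-m_2)/m_1^3\ge0$ almost
everywhere. Therefore
\begin{equation}
\rho\le\frac{5\kappa(F)}{9n}.
\label{eq:rho-kappa}
\end{equation}

\section{Comparison at equal effective dimension}\label{sec:comparison}

The next theorem needs no moment assumption. Its error term is proportional
to $v$, which is what gives exact inequalities for parents close to the
uniform law.

\begin{theorem}[comparison]\label{thm:comparison}
Let $F\in\Fsu$ and $n\ge2$, and suppose that $\rho\le\rho_0$ in
\eqref{eq:normalization}. If $r_0\le r\le3+\eta$, then
\begin{equation}
-C\Delta-Cve^{-c/\rho}\le P_{n,F}(r)-\psi(\rho)\le-c\Delta+Cve^{-c/\rho}.
\label{eq:comparison-a}
\end{equation}
If $3+\eta\le r\le r_1$, then
\begin{equation}
P_{n,F}(r)-q_n(r)\le-cv.
\label{eq:comparison-b}
\end{equation}
\end{theorem}

\begin{corollary}[largest tail]\label{cor:sup}
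For $n\ge2$, $K>9/5$, $r\in I$ and $\gamma=9/(5K)$,
\begin{equation}
0\le\sup_{F\in\Fsu,\ \kappa(F)\le K}P_{n,F}(r)
-\max\{q_n(r),\bar q_{n,\gamma}(r)\}\le Ce^{-cn/K}.
\label{eq:sup}
\end{equation}
The lower bound is approached by compactly supported $C^\infty$ densities.
\end{corollary}

\begin{proof}
Put $\rho_K=5K/(9n)$, so that $\psi(\rho_K)=\bar q_{n,\gamma}(r)$. If
$\rho_K>\rho_0$, the upper bound holds for a large $C$. Otherwise it follows
from \eqref{eq:rho-kappa}, Theorem~\ref{thm:comparison} and the endpoint
assertion of Lemma~\ref{lem:atom}.

For the lower bound, take $\gamma'\in(\gamma,1]$ and the law that is uniform
with probability $\gamma'$ and zero otherwise. Convolve it with a compactly
supported $C^\infty$ symmetric unimodal density of small width. The result
belongs to $\Fsu$, and its kurtosis tends to $9/(5\gamma')<K$ as the width
tends to zero. The event in \eqref{eq:cone} is open, so the lower limit of
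its probability is at least $\bar q_{n,\gamma'}(r)$. Now take $\gamma'=1$, or
let $\gamma'\downarrow\gamma$.
\end{proof}

\begin{corollary}[boundary of validity]\label{cor:boundary}
Let $9/5<K\le cn$ and $r\in I$, and let $r_n(K)$ be as in
\eqref{eq:boundary}.
\begin{enumerate}
\item[(i)] If $r\ge r_n(K)+CK^2/n^2$, then $P_{n,F}(r)<q_n(r)$ for every
nonuniform $F\in\Fsu$ with $\kappa(F)\le K$.
\item[(ii)] If $r\le r_n(K)-CK^2/n^2$, then $P_{n,F}(r)>q_n(r)$ for some
$F\in\Fsu$ with $\kappa(F)\le K$ and a compactly supported $C^\infty$
density.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $r_n(K)=r^*(\rho_K)$, and $\rho\le\rho_K\le\rho_0$ if $c$ is small.
In (i), $v>0$, and the case $r\ge3+\eta$ is \eqref{eq:comparison-b}. For
$r\le3+\eta$, combine \eqref{eq:comparison-a} with \eqref{eq:atom} and use
$e^{-c/\rho}=O(\rho^2)$:
\[
P_{n,F}(r)-q_n(r)\le a(r)\,v\,
\bigl[\{1+O(\rho)\}\{r^*(\rho)-r\}+O(\rho^2)\bigr].
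\]
Since $r^*(\rho)\le r^*(\rho_K)$, the right side is negative for large $C$.
In (ii), \eqref{eq:atom} gives $\psi(\rho_K)>q_n(r)$, and
Corollary~\ref{cor:sup} supplies the parent.
\end{proof}

\begin{corollary}[fixed levels]\label{cor:levels}
For every $\alpha\in(0,\alpha_0)$ there is $c_\alpha>0$ such that
\eqref{eq:claim} holds for all $n$ and all $F\in\Fsu$ with
$\kappa(F)\le c_\alpha n$. There are absolute constants $\alpha_1<\alpha_0$
and $c,C>0$ such that, for $\alpha_1<\alpha<\alpha_0$,
\begin{equation}
\liminf_{n\to\infty}\ \sup_{F\in\Fsu,\ \kappa(F)\le Cn}
\Pp_F\{|T_n|>c^U_{n,\alpha}\}\ge\alpha+c.
\label{eq:levels}
\end{equation}
\end{corollary}

\begin{proof}
For the first assertion, take $I=[2,z_\alpha^2+1]$ and $K=c_\alpha n$. The
class is empty unless $n\ge9/(5c_\alpha)$, and it contains only uniform laws
in case of equality. For small $c_\alpha$ we may therefore assume that
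$r_{n,\alpha}\in I$ and
$r_{n,\alpha}>(3+z_\alpha^2)/2>r_n(K)+CK^2/n^2$. Now apply
Corollary~\ref{cor:boundary}(i).

For the second, take $I=[2,4]$ and $K=9\rho_0n/5$. If
$3<z_\alpha^2<3+\rho_0/10$, then \eqref{eq:atom-bounds} and \eqref{eq:sup}
apply at $r=r_{n,\alpha}$ for all large $n$. They give an excess of at least
$c\rho_0(\rho_0-1/n)$.
\end{proof}

\begin{remark}[the exponential error]
The error in \eqref{eq:sup} cannot be removed. Let $Y$ equal one with
probability $\gamma$ and $\varepsilon\in(0,1)$ otherwise. Then
$\E Y^2\le\E Y$ and $\E Y\ge\gamma$, so $\kappa(F)\le K$. Conditioning on the
number of unit scales shows that the lower limit of $P_{n,F}(r)$ as
$\varepsilon\downarrow0$ is at least
$\bar q_{n,\gamma}(r)+(1-\gamma)^nq_n(r)$. If $K\ge2$ and
$\bar q_{n,\gamma}(r)\ge q_n(r)$, the difference in \eqref{eq:sup} is
therefore at least $q_n(r)e^{-6n/K}$.
\end{remark}

\subsection{Smoothness in one scale}

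The sum of squares may be nearly deterministic, so we smooth only the
numerator. The smoothing comes from rotating pairs of observations, which
leaves the sum of squares fixed.

\begin{lemma}[conditional smoothness]\label{lem:smooth}
Let $0<\rho\le\rho_0$, and let $y_1,\ldots,y_m\ge0$ satisfy
$\sum_iy_i\one_{\{y_i\le3\rho\}}\ge1/32$. Put $S=\sum_i\sqrt{y_i}U_i$ and
$V=\sum_iy_iU_i^2$. Then
\[
H(y)=\Pp\{(S+\sqrt y\,U)^2>r(V+yU^2)\}
\]
is $C^4$ on $[0,\infty)$, and $|H^{(k)}(y)|\le C$ for $0\le k\le4$.
\end{lemma}

\begin{proof}
Consider two scales with $0<z\le z'\le2z$. The point
$(\sqrt zU_1,\sqrt{z'}U_2)$ is uniform on a rectangle. Let $R$ be its
distance from the origin, and let $E_t$ be the set of angles at which the
circle of radius $t$ lies in the rectangle. In polar coordinates,
\begin{align*}
\Gamma(\theta)
&:=\E\bigl|\E\{e^{i\theta(\sqrt zU_1+\sqrt{z'}U_2)}\mid R\}\bigr|\\
&=\frac1{12\sqrt{zz'}}\int_0^{3\sqrt z}
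\Bigl|\int_{E_t}e^{i\sqrt2\theta t\cos(\beta-\pi/4)}\,d\beta\Bigr|\,t\,dt.
\end{align*}
The set $E_t$ consists of at most four arcs. By van der Corput's lemma
\citep[Chapter~VIII]{stein1993}, the inner integral is
$O(|\theta t|^{-1/2})$. Thus $\Gamma(\theta)\le C(z\theta^2)^{-1/4}$. For
$t\le\sqrt{3z}$ the inner integral equals $2\pi J_0(\sqrt2\theta t)$, where
$J_0$ is the Bessel function, and hence
\[
1-\Gamma(\theta)\ge\frac cz\int_0^{\sqrt{3z}}
\{1-|J_0(\sqrt2\theta t)|\}\,t\,dt\ge c\min(1,z\theta^2).
\]
Together the two bounds give $\Gamma(\theta)\le(1+z\theta^2)^{-c}$.

Pair the $y_i$ within each interval $(3\rho2^{-l-1},3\rho2^{-l}]$, $l\ge0$,
leaving at most one unpaired in each. Those left over sum to at most $6\rho$.
The smaller members $z_j$ of the pairs therefore satisfy
$\sum_jz_j\ge(1/32-6\rho)/3\ge1/100$. Let
$\chi(\theta)=\E(e^{i\theta S}\mid V)$. The variable $V$ is a function of the
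radii of the pairs and of all the remaining observations. Conditioning on
these, and using
$\log(1+z_j\theta^2)\ge(z_j/3\rho)\log(1+3\rho\theta^2)$, gives
\begin{equation}
\E|\chi(\theta)|\le\prod_j(1+z_j\theta^2)^{-c}
\le(1+3\rho\theta^2)^{-c'/\rho}\le C(1+\theta^2)^{-10}.
\label{eq:chi}
\end{equation}
The last step holds for small $\rho_0$ because the preceding expression
increases with $\rho$. In the same way, $\E e^{-sU^2}\le(1+s)^{-c}$ gives
$\E e^{-sV}\le C(1+s)^{-10}$ for $s\ge0$, and so $\E V^{-8}\le C$. Since
$|\chi|\le1$, the Cauchy--Schwarz inequality yields
\begin{equation}
\E\{(1+V^{-4})|\chi(\theta)|\}\le C(1+\theta^2)^{-5}.
\label{eq:chi-weighted}
\end{equation}

The function $\chi$ is almost surely real, even and integrable. Fourier
inversion conditional on $(V,U)$ gives
\[
1-H(y)=\frac1\pi\,\E\int_{\R}
\frac{\sin\{\theta\sqrt{r(V+yU^2)}\}}{\theta}
\cos(\theta\sqrt y\,U)\,\chi(\theta)\,d\theta.
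\]
The $j$th derivative of the cosine in $y$ is $O(\theta^{2j})$. For
$1\le j\le4$, that of the fraction is $O\{(1+|\theta|^{j-1})(1+V^{-4})\}$.
The derivatives of their product of orders one to four are thus
$O\{(1+|\theta|^7)(1+V^{-4})\}$, uniformly in $y\ge0$. By
\eqref{eq:chi-weighted}, we may differentiate under the integral, and the
derivatives are bounded.
\end{proof}

\subsection{A cutoff on the scales}

Let $1/n\le\rho\le\rho_0$ and $v=\rho-1/n$. Denote by $\mathcal A$ the convex
set of probability measures $\nu$ on $[0,\infty)$ with
\begin{equation}
n\int(y\wedge L)\,d\nu=1,\qquad n\int(y\wedge L)^2\,d\nu\le\rho.
\label{eq:class}
\end{equation}
In this subsection $Y_1,Y_2,\ldots$ are i.i.d.\ with law $\nu\in\mathcal A$
and independent of the uniforms, and $\tY_i=Y_i\wedge L$.

Fix smooth functions $\zeta,\omega:[0,\infty)\to[0,1]$. Let $\zeta$ equal one
on $[0,2]$ and zero on $[3,\infty)$, and let $\omega$ equal zero on
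$[0,1/16]$ and one on $[1/8,\infty)$. Put $\tau(y)=y\zeta(y/\rho)$ and
$\Sigma_m=\sum_{i\le m}\tau(Y_i)$, and define
\begin{equation}
\Theta(\nu)=\E\bigl[\omega(\Sigma_n)\,
\one\{(\textstyle\sum_{i\le n}\sqrt{Y_i}U_i)^2
>r\sum_{i\le n}Y_iU_i^2\}\bigr].
\label{eq:Theta}
\end{equation}
Let $h_\nu(y)$ be the same expectation with $Y_n$ replaced by the constant
$y$.

\begin{lemma}[cutoff]\label{lem:cutoff}
For $\nu\in\mathcal A$, removing the factor $\omega(\Sigma_n)$ changes
\eqref{eq:Theta} by at most $Cve^{-c/\rho}$. Moreover, as $\rho\to0$,
\begin{equation}
\sup_{y\ge0}|h_\nu(y)-g_r(y)|+\|h_\nu-g_r\|_{C^3[0,L]}\longrightarrow0,
\label{eq:h-to-g}
\end{equation}
uniformly in $n\ge1/\rho$, $\nu\in\mathcal A$ and $r\in I$.
\end{lemma}

\begin{proof}
We may assume $3\rho\le1/32$. By \eqref{eq:class},
$n\E(\tY_1;\tY_1>2\rho)\le1/2$, so $n\E\tau(Y_1)\ge1/2$ and
$\E\Sigma_{n-1}\ge1/4$. Also $\tau(Y_1)\le\tY_1$, so
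$n\E\tau(Y_1)^2\le\rho$. The inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$
gives $\E e^{-s\Sigma_{n-1}}\le e^{-s/4+s^2\rho/2}$. With $s=1/(8\rho)$,
\begin{equation}
\Pp(\Sigma_n<1/8)\le\Pp(\Sigma_{n-1}<1/8)\le e^{-1/(128\rho)}.
\label{eq:lower-tail}
\end{equation}
If $nv>2^{-10}$, then $\rho\le Cv$, and \eqref{eq:lower-tail} is at most
$Cve^{-c/\rho}$. Suppose that $nv\le2^{-10}$. Chebyshev's inequality gives
$\Pp(|n\tY_i-1|>1/2)\le4nv\le2^{-8}$. Each index with $|n\tY_i-1|\le1/2$ has
$\tY_i\le2\rho$ and contributes at least $1/(2n)$ to $\Sigma_n$. Therefore
\[
\Pp(\Sigma_n<1/8)\le2^n(4nv)^{3n/4}\le2^{10}nv\,2^{-5n}
\le Cve^{-n}\le Cve^{-1/\rho}.
\]
This proves the first assertion.

Next, $h_\nu(y)=\E[\omega\{\Sigma_{n-1}+\tau(y)\}H(y)]$, where $H$ is formed
as in Lemma~\ref{lem:smooth} from $Y_1,\ldots,Y_{n-1}$. If
$\Sigma_{n-1}<1/32$, the integrand vanishes for all $y$. Otherwise
Lemma~\ref{lem:smooth} applies. The derivatives of
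$\omega\{\Sigma_{n-1}+\tau(y)\}$ of orders one to four are $O(\rho^{-3})$ and
vanish unless $\Sigma_{n-1}<1/8$. Hence, by \eqref{eq:lower-tail},
\begin{equation}
\sup_{y\ge0}|h_\nu^{(4)}(y)|\le C+C\rho^{-3}e^{-1/(128\rho)}\le C.
\label{eq:h4}
\end{equation}

Let $S=\sum_{i<n}\sqrt{Y_i}U_i$ and $V=\sum_{i<n}Y_iU_i^2$, and let
$\rho\to0$ along any sequence of admissible choices. The probability that
some $Y_i$ exceeds $L$ is at most $\rho$. After truncation at $L$, the
summands of $S$ have total variance $1-1/n$ and total fourth moment at most
$9\rho/5$. Thus $S$ is asymptotically standard normal and $V\to1$ in
probability. For all real $u$ we have
$|\sqrt{V+u^2}-\sqrt{1+u^2}|\le|V-1|$. Uniform convergence of the
distribution function of $S$ therefore gives
\[
\sup_{u\in\R,\ r\in I}
\bigl|\Pp\{(S+u)^2>r(V+u^2)\}-G_r(u^2)\bigr|\longrightarrow0.
\]
With \eqref{eq:lower-tail}, this shows that the first term in
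\eqref{eq:h-to-g} tends to zero. For the second, apply \eqref{eq:h4} and the
interpolation inequality
$\|f^{(k)}\|_\infty\le C(\delta^{-k}\|f\|_\infty
+\delta^{4-k}\|f^{(4)}\|_\infty)$ on $[0,L]$, valid for $1\le k\le3$ and
$0<\delta\le1$, to $f=h_\nu-g_r$.
\end{proof}

\subsection{Proof of the comparison}

Let $\nu_1$ be the law of $LY/t_n$. It belongs to $\mathcal A$, with equality
in the second condition of \eqref{eq:class}, and rescaling $Y$ does not
change $P_{n,F}(r)$. For $\nu_0\in\mathcal A$, put
$\nu_s=(1-s)\nu_0+s\nu_1\in\mathcal A$. The expression \eqref{eq:Theta} is
the integral of a bounded symmetric function against $\nu^{\otimes n}$, so
\begin{equation}
\Theta(\nu_1)-\Theta(\nu_0)
=n\int_0^1\int h_{\nu_s}\,d(\nu_1-\nu_0)\,ds.
\label{eq:segment}
\end{equation}
We estimate the inner integral by polynomial interpolation, as in classical
moment problems \citep{karlin1966}. Write $h=h_{\nu_s}$ and $\ty=y\wedge L$.

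Suppose first that $r\le3+\eta$. Let $\nu_0$ put mass $1/(n\rho)$ at $\rho$
and the rest at zero. Its rejection probability is $\psi(\rho)$, and $\ty$
has the same first two moments under $\nu_0$ and $\nu_1$. Let $p$ be the
quadratic with $p(0)=h(0)$, $p(\rho)=h(\rho)$ and $p'(\rho)=h'(\rho)$. Since
$p=h$ on the support of $\nu_0$,
\begin{equation}
\int h\,d(\nu_1-\nu_0)=\int\{h(y)-p(\ty)\}\,d\nu_1
=\int k(y)\,\ty(\ty-\rho)^2\,d\nu_1.
\label{eq:interpolation}
\end{equation}
Here $k(y)$ is the divided difference $h[0,\rho,\rho,y]$ for $y\le L$, and
$k(y)=\{h(y)-p(L)\}/\{L(L-\rho)^2\}$ for $y>L$. A divided difference of order
$j$ is an average of $h^{(j)}/j!$. By \eqref{eq:h-to-g} and
\eqref{eq:g-taylor}, as $\rho\to0$ we therefore have
$p(L)-N(r)-A(r)L^2\to0$, and $k(y)$ converges to the quotient in
\eqref{eq:one-a}. The convergence is uniform in $y$, $s$, $r$, $n$ and $F$.
Hence $-C\le k\le-c$ when $\rho_0$ is small, and \eqref{eq:segment} gives
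\[
-C\Delta\le\Theta(\nu_1)-\Theta(\nu_0)\le-c\Delta.
\]
Removing the two cutoffs by Lemma~\ref{lem:cutoff} proves
\eqref{eq:comparison-a}.

Now suppose that $r\ge3+\eta$. Let $\nu_0$ be the point mass at $1/n$, whose
rejection probability is $q_n(r)$, and let $p$ be the tangent line to $h$ at
$1/n$. The first equality in \eqref{eq:interpolation} still holds. The ratio
$\{h(y)-p(\ty)\}/(\ty-1/n)^2$ converges uniformly to the quotient in
\eqref{eq:one-b}. Thus
$\Theta(\nu_1)-\Theta(\nu_0)\le-cn\Var\tY=-cv$. The cutoff errors
$Cve^{-c/\rho}$ are absorbed when $\rho_0$ is small, and
\eqref{eq:comparison-b} follows.
\qed

\section{One parent and many sample sizes}\label{sec:parent}

Fix $\alpha_*\in(0,\alpha_0)$. Let $\Rev(F)$ be the set of $n\ge2$ for which
\eqref{eq:claim} fails at some level $\alpha\in[\alpha_*,\alpha_0)$. Its
lower logarithmic density is
\begin{equation}
\ld(F)=\liminf_{M\to\infty}\frac1{\log M}
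\sum_{n\in\Rev(F),\ n\le M}\frac1n.
\label{eq:density}
\end{equation}
The parent of \citet{lenzi2026} has compact support and $\ld(F)=1$.

\begin{theorem}[one parent at a fixed level]\label{thm:example}
There are absolute constants $\alpha_1<\alpha_0$ and $c>0$ with the following
property. For every nondecreasing unbounded function
$\ell:[0,\infty)\to(0,\infty)$, there is $F\in\Fsu$ with a $C^\infty$ density
such that $\E X^2=\infty$, $\E\{X^2/\ell(|X|)\}<\infty$ and
\begin{equation}
\limsup_{n\to\infty}\Pp_F\{|T_n|>c^U_{n,\alpha}\}\ge\alpha+c
\qquad(\alpha_1<\alpha<\alpha_0).
\label{eq:example}
\end{equation}
This parent satisfies $\ld(F)\ge1/3$ for every $\alpha_*\in(0,\alpha_0)$.
\end{theorem}

\begin{theorem}[moment obstruction]\label{thm:obstruction}
Let $F\in\Fsu$ have $\E X^6=\infty$.
\begin{enumerate}
\item[(i)] If $F$ is in the domain of attraction of the normal law, in
particular if $\E X^2<\infty$, then $\Rev(F)$ is finite.
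\item[(ii)] If $\E|X|^p<\infty$ for some $p\in[1,2)$, then
$\ld(F)\le1/3+C(2-p)$, where $C$ depends only on $\alpha_*$.
\end{enumerate}
\end{theorem}

In particular, $\ld(F)\le1/3$ when $\E X^6=\infty$ and all moments of order
below two are finite. Theorem~\ref{thm:example} with $\ell(u)=\log(e+u)$
shows that this bound is attained.

\begin{corollary}[optimal rates under finite variance]\label{cor:rates}
Let $F\in\Fsu$ have finite variance. There is a constant $C_F$, depending on
$F$ and $\alpha_*$, such that every reversal at a level
$\alpha\in[\alpha_*,\alpha_0)$ satisfies
\[
\alpha_0-\alpha\le\frac{C_F}n,\qquad
\Pp_F\{|T_n|>c^U_{n,\alpha}\}-\alpha\le\frac{C_F}{n^2}.
\]
\end{corollary}

\subsection{The construction}

The parent has widely separated scales, each carrying much more variance than
all the smaller ones together. When a moderately large number of observations
come from one scale and the next scale is very unlikely to appear, the sample
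behaves like one from the atom-at-zero law.

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Take $I=[2,4]$, so that all constants are absolute. Let $\varepsilon<1/2$ be
a small positive constant and $\mu_0>2$ a large one, both fixed below. Let
$\xi$ have a $C^\infty$ density supported in $[1,1+\varepsilon]$. Given
probabilities $\pi_1,\pi_2,\ldots$, put $y_k=\varepsilon^{-k}/\pi_k$, and let
$Y=\xi y_k$ with probability $\pi_k$, the index being independent of $\xi$.
Choose $\pi_2\le1/8$ and $\pi_{k+1}\le\pi_k/(k+1)$ recursively, so small that
\[
\varepsilon^{-k}\,
\E\frac{\xi U^2}{\ell(\sqrt{\xi y_k}\,|U|)}\le2^{-k}\qquad(k\ge2).
\]
This is possible by dominated convergence. Let $\pi_1$ be the remaining mass.
Then $X=\sqrt YU$ has $\E X^2=\infty$ and $\E\{X^2/\ell(|X|)\}<\infty$. The
density $f_Y$ of $Y$ is $C^\infty$ and vanishes near zero. Hence the density
$u\mapsto\int_{u^2/3}^\infty f_Y(y)(12y)^{-1/2}\,dy$ of $X$ is $C^\infty$.

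Let $k$ be large, and consider the sample sizes for which $\mu=n\pi_k$
satisfies
\begin{equation}
\mu_0\le\mu\le(\varepsilon\pi_k/\pi_{k+1})^{1/3}.
\label{eq:window}
\end{equation}
Then $n\pi_{k+1}\le\varepsilon\mu^{-2}$. Since
$m_1(2y_k)\ge\varepsilon^{-k}$, we have $\mathfrak n(2y_k)\le2/\pi_k<n$, and
so $t_n>2y_k$. Using $t_n=nLm_1(t_n)$, we find
\[
\varepsilon^{-k}\le m_1(t_n)
\le\frac{1+\varepsilon}{1-\varepsilon}\,\varepsilon^{-k}+2\pi_{k+1}t_n
\le\frac{1+\varepsilon}{1-\varepsilon}\,\varepsilon^{-k}
+2L\varepsilon\,m_1(t_n).
\]
Thus $m_1(t_n)=\varepsilon^{-k}\{1+O(\varepsilon)\}$.

Now examine the size-biased law of $\tY$, that is, the measure
$n\tY\,d\Pp$. On the $k$th scale, $\tY=\{1+O(\varepsilon)\}/\mu$. The smaller
scales have size-biased mass $O(\varepsilon)$, and there $\tY\le2/\mu$. The
larger scales have size-biased mass at most
$2Ln\pi_{k+1}=O(\varepsilon\mu^{-2})$, and there $\tY\le L$. Consequently
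\[
\Delta+(\rho-1/\mu)^2=n\E\{\tY(\tY-1/\mu)^2\}=O(\varepsilon\mu^{-2}).
\]
For small $\varepsilon$ this gives $1/(2\mu)\le\rho\le2/\mu$ and
$\Delta\le C\varepsilon\rho^2$. For large $k$ we also have
$1/n=\pi_k/\mu\le1/(20\mu)$, so that $v\ge\rho/2$. Take $\mu_0$ so large that
$2/\mu_0\le\rho_0$ and $1/(20\mu_0)\le\eta$. By \eqref{eq:atom-bounds} and
\eqref{eq:comparison-a}, for $|r-3|\le1/(20\mu)$,
\begin{equation}
P_{n,F}(r)-q_n(r)\ge c\rho^2-C\varepsilon\rho^2-C\rho e^{-c/\rho}
\ge c'\mu^{-2},
\label{eq:gain}
\end{equation}
once $\varepsilon$ is small enough and $\mu_0$ is large enough. We fix them
now. Neither depends on $\ell$.

For large $k$, the sample size $n_k=\lceil\mu_0/\pi_k\rceil$ satisfies
\eqref{eq:window} with $\mu\le\mu_0+1$. If
$3<z_\alpha^2<3+1/\{20(\mu_0+1)\}$, then \eqref{eq:gain} eventually applies
at $r=r_{n_k,\alpha}$. This proves \eqref{eq:example}.

For every $n$ in \eqref{eq:window}, inequality \eqref{eq:gain} also applies
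at $r=3+1/n$. By \eqref{eq:edgeworth}, the corresponding level is
$\alpha_0+N'(3)/n+O(n^{-2})$, which lies in $[\alpha_*,\alpha_0)$ for large
$n$. Put $a_k=\log(1/\pi_k)$. For large $k$, the set $\Rev(F)$ thus contains
all $n$ with
\[
a_k+C\le\log n\le a_k+\tfrac13(a_{k+1}-a_k)-C.
\]
If $a_k\le\log M<a_{k+1}$, the sum in \eqref{eq:density} is at least
\[
\tfrac13a_k+\min\{\log M-a_k,\tfrac13(a_{k+1}-a_k)\}-O(k)
\ge\tfrac13\log M-O(k).
\]
Since $a_{k+1}-a_k\to\infty$, we have $k=o(\log M)$, and $\ld(F)\ge1/3$.
\end{proof}

\subsection{The obstruction}

Take $I=[2,z_{\alpha_*}^2+1]$. For large $n$, \eqref{eq:edgeworth} and
\eqref{eq:b} give $q_n(3)>\alpha_0$ and $q_n(r_1)<\alpha_*$. Hence
$r_{n,\alpha}\in[3,r_1]$ for all $\alpha\in[\alpha_*,\alpha_0)$.

\begin{proof}[Proof of Theorem~\ref{thm:obstruction}]
Let $n\in\Rev(F)$ be large. If $\rho\le\rho_0$, then \eqref{eq:comparison-b}
places the reversal at some $r\in[3,3+\eta]$. By \eqref{eq:comparison-a} and
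\eqref{eq:atom-bounds},
\begin{equation}
0<P_{n,F}(r)-q_n(r)\le C\rho^2-c\Delta.
\label{eq:necessary}
\end{equation}
If $\rho>\rho_0$, then $\Delta\le n\E\tY^3\le L\rho\le L\rho^2/\rho_0$. In
both cases $\Delta\le C\rho^2$. By \eqref{eq:ratios}, there is a constant
$D\ge1$, depending only on $\alpha_*$, such that $t_n$ belongs to
\[
\mathcal T=\{t>0:m_1(t)m_3(t)\le Dm_2(t)^2\}.
\]

Let $t\in\mathcal T$ and $u=u(t)=m_2(t)/m_1(t)\le t$. The values of
$Y\wedge t$ not exceeding $u/2$ contribute at most $um_1/2=m_2/2$ to $m_2$.
H\"older's inequality then gives $m_2/2\le m_3^{2/3}\,\Pp(Y>u/2)^{1/3}$, so
\[
\Pp(Y>u/2)\ge\frac{m_2^3}{8m_3^2}\ge\frac{m_1(t)}{8D^2u}.
\]
With $\delta=1/(16D^2)$, it follows that
\begin{equation}
u(t)/2\in W:=\{w>0:w\,\Pp(Y>w)\ge\delta m_1(w)\}
\qquad(t\in\mathcal T).
\label{eq:W}
\end{equation}
On $\mathcal T$ we also have
\begin{equation}
m_3(t)\le Du(t)^2m_1(t)\le Du(t)^3,
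\label{eq:m3}
\end{equation}
because $m_1^2\le m_2$. If $W$ is bounded, then $m_3$ is bounded on
$\mathcal T$. As $\E Y^3=\infty$, the set $\mathcal T$ is then bounded, and
$\Rev(F)$ is finite.

In case (i), the criterion for attraction to the normal law
\citep[Section~XVII.5]{feller1971} gives
$w\,\Pp(X^2>w)=o\{\E(X^2\wedge w)\}$. Jensen's inequality conditional on $Y$
gives $\E(X^2\wedge w)\le m_1(w)$, and
$\Pp(X^2>w)\ge\Pp(U^2>1)\Pp(Y>w)$. Thus $W$ is bounded, which proves (i).

In case (ii) we may assume that $W$ is unbounded. Let $w_1<w_2<\cdots$ be the
numbers $2^j$, $j\ge0$, for which $[2^j,2^{j+1})$ meets $W$. Then
\begin{equation}
w_k\,\Pp(Y>w_k)\ge\tfrac12\delta\,m_1(w_k).
\label{eq:wk}
\end{equation}
Since $w_{k-1}\le w_k/2$,
\[
m_1(w_k)-m_1(w_{k-1})\ge\tfrac12w_k\Pp(Y>w_k)\ge\tfrac14\delta\,m_1(w_k).
\]
Hence $m_1(w_k)$ grows at least geometrically in $k$. On the other hand,
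$m_1(t)\le t^{1-p/2}\E Y^{p/2}$, and this moment is finite. Therefore
\begin{equation}
k\le C(2-p)\log w_k+O_F(1),
\qquad
\log\mathfrak n(w_k)\ge\tfrac p2\log w_k-O_F(1).
\label{eq:count}
\end{equation}

Let $t\in\mathcal T\cap[w_k,w_{k+1})$. The point $u(t)/2$ lies in $W$ and is
less than $w_{k+1}$, so $u(t)<4w_k$. By \eqref{eq:wk} and \eqref{eq:m3},
\[
\frac{\delta\,t^3m_1(t)}{2w_{k+1}}\le t^3\,\Pp(Y>w_{k+1})
\le m_3(t)\le16Dw_k^2\,m_1(t).
\]
Thus $t\le Cw_k(w_{k+1}/w_k)^{1/3}$, which is the source of the constant
$1/3$. Since $\mathfrak n(t')/\mathfrak n(t)\le t'/t$ for $t'\ge t$, the
large $n\in\Rev(F)$ with $t_n\in[w_k,w_{k+1})$ satisfy
\[
\mathfrak n(w_k)\le n\le C\,\mathfrak n(w_k)(w_{k+1}/w_k)^{1/3}.
\]
The sum of their reciprocals is at most $\frac13\log(w_{k+1}/w_k)+C$. Summing
over the intervals gives
\[
\sum_{n\in\Rev(F),\ n<\mathfrak n(w_k)}\frac1n
\le\tfrac13\log w_k+Ck+O_F(1).
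\]
Divide by $\log\mathfrak n(w_k)$ and use \eqref{eq:count}. We obtain
$\ld(F)\le(2/p)\{1/3+C(2-p)\}$, which proves (ii) because $p\ge1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
We may assume that $\Rev(F)$ is infinite and that $n$ is large.
Theorem~\ref{thm:obstruction}(i) gives $\E X^6<\infty$, so
$\kappa(F)<\infty$. By Corollary~\ref{cor:boundary}(i), a reversal requires
$3\le r_{n,\alpha}\le3+O_F(n^{-1})$. Then $\alpha_0-\alpha=O_F(n^{-1})$ by
\eqref{eq:edgeworth}. The bound on the excess follows from
\eqref{eq:necessary} and \eqref{eq:rho-kappa}.
\end{proof}

\appendix

\section{Binomial calculations}\label{app:binomial}

We prove Lemma~\ref{lem:atom}. Write $(j+1)_k=(j+1)\cdots(j+k)$ and
$d_j=q_j(r)-q_{j+1}(r)$, and abbreviate $A=A(r)$ and $B=B(r)$. By
\eqref{eq:edgeworth}, for a bounded coefficient $E=E(r)$ and all $j\ge0$,
\begin{align*}
d_j&=\frac A{(j+1)_2}+\frac{2(A+B)}{(j+1)_3}+\frac E{(j+1)_4}
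+O\Bigl(\frac1{(j+1)_5}\Bigr),\\
d_j-d_{j+1}&=\frac{2A}{(j+1)_3}+\frac{6(A+B)}{(j+1)_4}
+O\Bigl(\frac1{(j+1)_5}\Bigr).
\end{align*}
The finitely many small values of $j$ are absorbed in the remainders. Let
$\gamma=1/(n\rho)$, and let $J_m\sim\Bin(m,\gamma)$. For $m\in\{n-2,n-1\}$
and $1\le k\le5$,
\[
\E\frac1{(J_m+1)_k}=\frac{\Pp(J_{m+k}\ge k)}{(m+1)_k\,\gamma^k}
=\rho^k\{1+O(\rho)\},
\]
since $1/n\le\rho$ and $\Pp(J_{m+k}<k)=O(e^{-c/\rho})$. Differentiating the
binomial expectation, with $d\gamma/d\rho=-1/(n\rho^2)$, gives
\begin{align*}
\psi'(\rho)&=\rho^{-2}\,\E d_{J_{n-1}},\\
\psi''(\rho)&=-2\rho^{-3}\,\E d_{J_{n-1}}
+\frac{n-1}n\,\rho^{-4}\,\E(d_{J_{n-2}}-d_{J_{n-2}+1}).
\end{align*}
The terms $\mp2A/\rho$ in $\psi''$ cancel. Since $A=O(|r-3|)$ and
$B=b+O(|r-3|)$, we obtain
\begin{equation}
\psi'(\rho)=A+2b\rho+O(\rho|r-3|+\rho^2),
\qquad
\psi''(\rho)=2b+O(|r-3|+\rho).
\label{eq:derivatives}
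\end{equation}
For small $\rho_0$, the function $\psi$ is therefore convex on $[1/n,\rho_0]$
when $r$ lies in a fixed small neighborhood of three. Outside that
neighborhood $|A|$ is bounded away from zero, so $\psi$ is monotone after
$\rho_0$ is decreased. This proves the endpoint assertion.

Integrate the first formula in \eqref{eq:derivatives} from $1/n$ to $\rho$.
As $\psi(1/n)=q_n(r)$,
\[
\psi(\rho)-q_n(r)=v\{A+b(\rho+1/n)+O(\rho|r-3|+\rho^2)\}.
\]
Substituting $b=\frac6{35}a(r)+O(|r-3|)$ and using
$|r-3|\le|r^*(\rho)-r|+\rho$ gives \eqref{eq:atom}. Finally,
$r^*(\rho)-r\le\rho$ when $r\ge3$, and
$r^*(\rho)-r\ge(6/35-1/10)\rho=\rho/14$ when $|r-3|\le\rho/10$. These two
bounds give \eqref{eq:atom-bounds}.
\qed

\end{document}
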